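\documentclass[11pt]{article}

\usepackage[textwidth=6.35in,top=0.82in,bottom=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{tcolorbox}
\newtcolorbox[auto counter]{examplebox}[2][]{
  colback=blue!4,colframe=blue!35!black,boxrule=0.4pt,arc=1pt,
  fonttitle=\bfseries,title={Example~\thetcbcounter: #2},#1}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\diag}{\operatorname{diag}}
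\newcommand{\op}{\mathrm{op}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rcl}{r_{\mathrm{cl}}}
\newcommand{\keff}{k_{\mathrm{eff}}}
\newcommand{\cE}{\mathcal E}

\title{How Much Rank Can Saturation Save?\\ A Square-Root Law for LoRA in Transformer Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By letting its scores diverge, a low-rank adaptation (LoRA) update can approach
an attention function whose exact realization needs a higher rank. Conangla
Planes recently obtained a constant-factor saving of this kind on Walsh
targets, whose spectrum is flat. We show that the saving on a flat spectrum can
be a full square root, and that a square root is the limit. First, consider $H$
heads and $J$ tasks with linearly independent query subspaces, where every
head--task pair needs its own rank-$s$ update. Matching the finite logits takes
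fused rank $HJs$, while the limiting hard attention takes exactly $(H+J-1)s$.
Second, suppose that keys are independent of queries and that the pretrained
attention has a probability floor. We prove that no rank-$r$ update, of any
norm, lowers the Kullback--Leibler (KL) error by more than
$O(S_r^2\log^3(2+1/S_r))$, where $S_r$ is the sum of the top $r$ singular values
of the attention residual. The target is arbitrary. With $k$ equal singular
values, rank $r$ therefore removes at most about $r^2/k$ of the error, compared
with $r/k$ for bounded scores, and our first family attains this up to the
logarithm. Third, for the single-head Walsh family with $k$ contexts we lower
the best known rank from $4k/7$ to $O(k^{2/3})$, and show that rank
$o(\sqrt k)$ leaves almost all of the error in place.
\end{abstract}

\section{Introduction}

LoRA~\cite{hu2022lora} fine-tunes a Transformer through updates of a prescribed
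rank, so one would like to know the smallest rank that can reproduce a given
behavior. For attention, Conangla Planes~\cite{conangla2026} answers this
question with a spectrum. When the target probabilities are bounded below and
the keys and queries satisfy moment conditions, the best KL error at rank $r$
is controlled by the tail of a task-weighted singular value decomposition. A
target with $k$ equally important directions then needs rank proportional
to $k$.

The same paper finds an exception. On a family of Walsh targets with a flat
spectrum, diverging scores of rank $4k/7$ reach the limiting attention. The
least rank with this property is called the \emph{softmax closure rank}. It is
computed there for a second family, where it equals $k-\lfloor k/3\rfloor$, and
is left undetermined for the first.

The size of this exception decides how far a spectrum can be trusted. If
saturation saves only a constant factor, a flat spectrum still signals a large
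rank requirement. If it can save arbitrarily much, a flat spectrum says
nothing. We show that the worst case lies in between, at the square root.

\paragraph{Overview of the results.}
Theorem~\ref{thm:fused} concerns one fused query update serving $H$ heads and
$J$ tasks. Each head--task pair has a target block of rank $s$. For independent
blocks the theorem gives
\begin{equation}
 \text{rank for finite logits}=HJs,
 \qquad
 \text{closure rank}=(H+J-1)s.
\end{equation}
The upper bound needs no algebraic structure in the blocks and no independence
between keys and queries.

Theorem~\ref{thm:barrier} is a converse for general targets. Write $\cE_r$ for
the best expected KL at rank $r$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the
singular values of the difference between target and pretrained attention, and
put $S_r=\sigma_1+\cdots+\sigma_r$. Under the hypotheses of
Section~\ref{sec:barrier},
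\begin{equation}
 \cE_0-\cE_r\le C\,S_r^2\log^3(2+1/S_r).
\end{equation}
For candidates with bounded scores, the corresponding quantity is
$\sigma_1^2+\cdots+\sigma_r^2$. Allowing the scores to diverge replaces a sum of
squares by the square of a sum. Proposition~\ref{prop:tight} shows that this
replacement is necessary at every rank until the error vanishes.

Theorem~\ref{thm:walsh} returns to the Walsh family, where half of the tokens
must receive equal scores. Its closure rank lies between $\sqrt k-1$ and
$9(k+1)^{2/3}$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
 \item We compute the exact closure rank of fused multi-head, multi-task
 attention with independent blocks. Saturation turns a product of the numbers
 of heads and tasks into a sum.
 \item We prove a spectral lower bound on KL that covers updates of unbounded
 norm. It requires no realizability, no target probability floor and no
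 fourth-moment condition, and it is sharp up to a logarithmic factor.
 \item We show that the linear-token Walsh family of~\cite{conangla2026} has a
 polynomial rank saving, and we give a polynomial lower bound for it. We do not
 determine its exact exponent.
\end{enumerate}

\paragraph{Positioning relative to prior work.}
The model, the notion of closure rank and one pointwise softmax inequality come
from~\cite{conangla2026}. Large savings are already known when a fixed key set
is used to select very few tokens~\cite{alon1985,basri2026}. Those
constructions rely on sparsity, whereas our savings occur even when the target
selects half of the tokens. Theorem~\ref{thm:barrier} can be read as an
average-case, KL version of Forster's theorem~\cite{forster2002}, which
concerns exact sign patterns. Section~\ref{sec:related} discusses these
connections and the origins of our techniques.

\section{Problem formulation}
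\label{sec:setup}

There are $H$ heads and $n\ge2$ token positions. An input $u\sim P$ supplies a
query activation $h(u)\in\R^{d_h}$. For each head $i$ it also supplies
pretrained logits $z_{0,i}(u)\in\R^n$ and keys $K_i(u)\in\R^{n\times d_k}$,
into which we absorb the attention scale. A fused query update $M$ is a
vertical stack of matrices $M_i\in\R^{d_k\times d_h}$, and it produces
\begin{equation}
 p_{M,i}(u)=\softmax\bigl(z_{0,i}(u)+K_i(u)M_ih(u)\bigr).
\end{equation}
Thus $p_{0,i}$ is the pretrained attention. We assume throughout that
$\|z_{0,i}\|$, $\|K_i\|$, $\|h\|$ and $\|K_i\|\|h\|$ have finite means. The
values of these means never enter a bound.

A target assigns a probability vector $p_{*,i}(u)$, possibly with zero entries,
to every head and input. Its rank--KL curve is
\begin{equation}
 \boxed{\quad
 \cE_r=\inf_{\rank(M)\le r}\ \frac1H\sum_{i=1}^H
 \E\,\KL\bigl(p_{*,i}(u)\,\|\,p_{M,i}(u)\bigr).\quad}
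\end{equation}
Its \emph{closure rank} $\rcl$ is the least $r$ for which some sequence of
updates of rank at most $r$ has $p_{M,i}\to p_{*,i}$ in probability for every
head. On the Walsh families this is the relative closure rank
of~\cite{conangla2026}. By Pinsker's inequality, $\cE_r=0$ implies $r\ge\rcl$.

\section{Exact closure rank of fused multi-task LoRA}
\label{sec:fused}

Suppose that $\R^{d_h}=V_1\oplus\cdots\oplus V_J$. Every input belongs to one of
$J$ tasks, each of positive probability, and $h(u)\in V_j$ on task $j$. In a
basis adapted to this decomposition, a fused update is an $H\times J$ block
matrix. Block $M_{ij}$ controls head $i$ on task $j$.

Let $\Delta$ be a dense update such that $K_i\Delta_ih$ almost surely has a
unique largest coordinate, for every $i$. As $T\to\infty$, the attention
$p_{T\Delta,i}$ converges to the point mass on that coordinate. We take this
hard attention as the target.

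\begin{theorem}[Exact fused closure rank]
\label{thm:fused}
Suppose that every block $\Delta_{ij}$ has rank at most $s$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
 \item For $r=(H+J-1)s$ we have $\cE_r=0$. The best rank-$r$ error against the
 finite target $p_{T\Delta}$ also tends to zero as $T\to\infty$.
 \item Suppose in addition that $\rank(\Delta)=HJs$ and that, for all $i$ and
 $j$, the law of $(K_i,h)$ on task $j$ has full support in
 $\R^{n\times d_k}\times V_j$. Then, for each $T>0$, the only update realizing
 $p_{T\Delta}$ is $T\Delta$, which has rank $HJs$, whereas
 \begin{equation}
  \boxed{\quad\rcl=(H+J-1)s.\quad}
 \end{equation}
\end{enumerate}
\end{theorem}

Part~(b) applies, for instance, to Gaussian keys and queries with generic
blocks, once $d_k\ge Js$ and $\dim V_j\ge Hs$. With $32$ heads, $32$ tasks and
$s=1$, the two ranks are $1024$ and $63$.

Hard attention is unchanged when one block is multiplied by a positive number.
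Different blocks can therefore grow at different rates, and one rank direction
can serve a whole antidiagonal of blocks. Its side effects are negligible on
one side of the antidiagonal. On the other side they are outweighed by blocks
that grow faster. Example~\ref{ex:two} shows the smallest case, and
Appendix~\ref{app:fused} contains the proof.

\begin{examplebox}[label={ex:two}]{Two heads and two tasks}
Take $\Delta_{ij}=e_je_i^\trans$ and compare
\[
 \Delta=\left[\begin{array}{cc|cc}
 1&0&0&0\\0&0&1&0\\\hline0&1&0&0\\0&0&0&1\end{array}\right],
 \qquad
 M=\left[\begin{array}{cc|cc}
 T&0&0&0\\0&1&T&0\\\hline0&T&T^2&0\\0&0&0&T^3\end{array}\right].
\]
The matrix $\Delta$ has rank four, and so does every positive rescaling of its
blocks. The matrix $M$ has rank three, because its middle rows are
proportional. Yet each block of $M$, divided by its norm, converges to the
corresponding block of $\Delta$.
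\end{examplebox}

\section{Saturation saves at most a square root}
\label{sec:barrier}

We now allow any target. Call the inputs \emph{separable} if $u=(c,y)$ with $c$
and $y$ independent, the keys depend only on $c$, and the query depends only on
$y$. The pretrained logits and the target may depend on both. Let $x=(i,c)$,
with the head $i$ drawn uniformly, and define the \emph{attention residual}
\begin{equation}
 F(x,y)=\sqrt n\,\bigl(p_{*,i}(c,y)-p_{0,i}(c,y)\bigr)\in\R^n.
\end{equation}
We assume that it is not almost surely zero. It defines an operator
$f\mapsto\E_y[F(\cdot,y)f(y)]$ from square-integrable real functions of $y$ to
square-integrable $\R^n$-valued functions of $x$. Write
$\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of this operator, and set
\begin{equation}
 S_r=\sum_{j\le r}\sigma_j,
 \qquad
 \keff=\frac{1}{\sigma_1^2}\sum_j\sigma_j^2.
\end{equation}

\begin{theorem}[Rank--KL bound for unbounded updates]
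\label{thm:barrier}
Suppose that the inputs are separable and that one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
 \item Every pretrained attention probability is at least $a>0$.
 \item There is one head, $c$ is constant, and $1/\rho\le np_0\le\rho$ and
 $np_*\le\rho$ coordinatewise.
\end{enumerate}
Then, for every $r\ge1$,
\begin{equation}
 \boxed{\quad
 \cE_r\ \ge\ \cE_0-C\min\bigl\{S_r,\ S_r^2\log^3(2+1/S_r)\bigr\},\quad}
 \label{eq:barrier}
\end{equation}
where $C$ depends only on $a$ in case~(a) and only on $\rho$ in case~(b).
\end{theorem}

Case~(a) places no condition on the target. Case~(b) treats a fixed key set,
with a constant that is independent of the context length. Inverting the bound
gives a necessary rank.

\begin{corollary}[Square-root law]
\label{cor:sqrt}
Under either hypothesis of Theorem~\ref{thm:barrier}, $\cE_r\le\cE_0/2$ implies
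\begin{equation}
 r\ge\frac{\sqrt{\keff}}{C'\log^{3/2}(2+1/\cE_0)},
\end{equation}
where $C'$ depends only on $a$ or $\rho$.
\end{corollary}

The difficulty is that a good candidate can have enormous scores, so its loss
gives no control of its norm. We rescale rows and columns until the large
scores have small operator norm. A candidate that improves the loss turns out
to need few rescaled rows and columns. Repeating this with different balances
between rows and columns confines the uncontrolled entries to a region under a
hyperbola. The area of that region produces the square
in~\eqref{eq:barrier}. The details are in Appendix~\ref{app:barrier}.

\begin{proposition}[Sharpness along the whole curve]
\label{prop:tight}
For every perfect square $k$ there is a family satisfying case~(a), with $n=2$
and $a=1/2$, whose residual has exactly $k$ nonzero singular values, all equal
to $k^{-1/2}$. It has $\cE_0=\log2$ and $\cE_{2\sqrt k-1}=0$. For
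$1\le r\le2\sqrt k-1$,
\begin{equation}
 \frac{\log2}{4}\,\frac{r^2}{k}
 \ \le\ \cE_0-\cE_r\ \le\
 C\,\frac{r^2}{k}\log^3\Bigl(2+\frac{\sqrt k}{r}\Bigr).
\end{equation}
In contrast, a rank-$r$ candidate whose centered score vectors have norm at
most $B\ge1$ lowers the error by at most $CBr/k$. Here $C$ is an absolute
constant.
\end{proposition}

On this family, rank $r$ with saturation achieves an improvement that takes
rank of order $r^2$ with bounded scores.

\begin{remark}[Testing a trained adapter]
Theorem~\ref{thm:barrier} can be applied with a trained adapter of rank $r'$ in
the role of the pretrained model, provided its attention satisfies~(a) or~(b).
Every rank-$r$ competitor differs from it by rank at most $r+r'$. If its
residual has small $S_{r+r'}$, no rank-$r$ adapter is appreciably better. The
remaining error is then due to capacity and cannot be removed by better
training.
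\end{remark}

\section{A polynomial saving for the Walsh family}
\label{sec:walsh}

Let $n=2^m$ be the least power of two exceeding $k$, so that $n\le2k$. Identify
$\{0,\ldots,n-1\}$ with $\mathbb F_2^m$ through binary digits, and put
$\chi_y(x)=(-1)^{\langle x,y\rangle}$. There is one head. Its pretrained logits
are zero, and its key matrix $K$ has the orthonormal columns
$\chi_1/\sqrt n,\ldots,\chi_k/\sqrt n$. The context $y$ is uniform on
$\{1,\ldots,k\}$ and has $h=e_y$.

The update $\tau\sqrt n\,I_k$ produces the scores $\tau\chi_y$, and no other
update gives the same attention. As $\tau\to\infty$, this attention converges to
the uniform distribution on $\{x:\chi_y(x)=1\}$, which is our target. When
$k+1$ is a power of $4$ or $8$, this is the linear-token family
of~\cite{conangla2026}.

\begin{theorem}[Closure rank of the Walsh family]
\label{thm:walsh}
For every $k\ge1$,
\begin{equation}
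 \boxed{\quad\sqrt k-1\ \le\ \rcl\ \le\ 9(k+1)^{2/3}.\quad}
\end{equation}
If $k=n-1$, the constant $9$ can be replaced by $3.2$. Moreover, for
$1\le r\le k$ and an absolute constant $C$,
\begin{equation}
 \cE_r\ge\log2-C\min\Bigl\{\frac r{\sqrt k},\
 \frac{r^2}{k}\log^3\Bigl(2+\frac{\sqrt k}{r}\Bigr)\Bigr\}.
 \label{eq:walsh-robust}
\end{equation}
Both lower bounds hold for any choice of $k$ distinct nontrivial characters.
\end{theorem}

For $k=4095$ the construction has rank at most $752$, against $2340$
in~\cite{conangla2026}.

Theorem~\ref{thm:fused} does not cover this target. Its side effects are small
only relative to the scores, and here they would break the ties among the $n/2$
selected tokens. We cancel them exactly. If $B$ has the Walsh sign pattern and
$|B|$ is its entrywise absolute value, then $B-|B|$ is zero on the selected
tokens and negative on all others. It therefore suffices to make $B$ and $|B|$
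low rank at the same time, which is possible for any Kronecker product of three
factors.

\begin{proposition}[Low-rank signs with low-rank magnitudes]
\label{prop:pair}
Let $W_1,W_2\in\{\pm1\}^{q\times q}$ and $W_3\in\{\pm1\}^{q'\times q'}$. There
is a real matrix $B$, with no zero entry and with sign pattern
$W_1\otimes W_2\otimes W_3$, such that
\begin{equation}
 \rank(B)\le(2q-1)q',\qquad\rank(|B|)\le q^2.
\end{equation}
\end{proposition}

The choice $q=q'=n^{1/3}$ balances the two ranks. Nearly the same saving is
available at finite scores of polynomial size.

\begin{proposition}[Finite scores]
\label{prop:finite}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following
property. Let $k=n-1$ and $\tau>0$. Some update of rank at most
$C_\epsilon n^{2/3+\epsilon}$, with score range at most $2\tau n^{C_\epsilon}$,
satisfies
\begin{equation}
 \KL\bigl(\softmax(\tau\chi_y)\,\|\,p_M(y)\bigr)
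 \le2\tau n^{C_\epsilon}e^{-2\tau}
 \qquad\text{for every context }y.
\end{equation}
\end{proposition}

A target score gap of order $\log n$ is thus enough for error $1/n$. At such
ranks the spectral tail of~\cite{conangla2026}, which is proportional to $k-r$,
has hardly decreased. Appendix~\ref{app:walsh} proves the three statements.

\begin{remark}[Closure rank and sign rank]
The relation between these two ranks is raised in~\cite{conangla2026}. Consider
a fixed key set, zero pretrained logits and finitely many contexts. The proof of
Theorem~\ref{thm:walsh} shows that the sign rank of the target's support pattern
is at most $\rcl+1$. There is no converse. Let context $y$ attend uniformly to
every token except $y$. This pattern is sign-represented by $(x-y)^2-1/2$, of
rank at most three. After its columns are shifted, however, any sufficiently
accurate score matrix is strictly diagonally dominant, so $\rcl\ge n-1$.
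\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{LoRA rank.}
Zeng and Lee~\cite{zeng2024} give ranks sufficient for exact matching, and
Nguyen-Chi et al.~\cite{nguyenchi2026} bound the ranks of global minimizers of
adaptation objectives. The closest work is~\cite{conangla2026}. Our proof of
Theorem~\ref{thm:fused}(b) follows its method of normalizing an approximating
sequence and passing to a limit, here with rows and columns normalized
together. Matrices with low-rank blocks appear as Monarch
matrices~\cite{dao2022} and in GraLoRA~\cite{jung2025}, where they provide high
rank with few parameters. Theorem~\ref{thm:fused} shows that ordinary LoRA can
imitate them for hard attention when the blocks align with heads and tasks.

\paragraph{Sparse targets.}
Patterns that select few tokens have low-dimensional
representations~\cite{alon1985}, and the probabilities of the selected tokens
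can also be prescribed~\cite{basri2026}. Garrod et al.~\cite{garrod2026} obtain
rank $\log_2n$ for one-hot patterns with logits diagonalized by the Hadamard
matrix. Such examples are the reason for the ceiling on $p_*$ in
Theorem~\ref{thm:barrier}(b).

\paragraph{Lower bounds on dimension.}
Forster~\cite{forster2002} bounds the rank of a matrix that gets every sign
right, and the idea of rescaling before using the spectrum is his. Our
rescaling is a capped form of Sinkhorn's~\cite{sinkhorn1964}. Average-case
lower bounds are known for the squared loss~\cite{kamath2020}, and for the hinge
loss under norm constraints~\cite{malach2022}. Theorem~\ref{thm:barrier} needs
no norm constraint. The choice of loss matters. If a constant fraction of signs
may be wrong at no further cost, the Hadamard matrix has representations of
subpolynomial rank~\cite{alman2017,bindua2026}, whereas
\eqref{eq:walsh-robust} gives a polynomial lower bound for KL.

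\paragraph{Low-rank constructions.}
Isolating terms by powers of a parameter is the standard device of border
rank~\cite{bini1979,strassen1987}, and Lemma~\ref{lem:sharing} adapts it to
blocks. Polynomial savings for Walsh matrices are known after sparse
changes~\cite{alman2017} and in $L_p$ for $p<2$~\cite{malykhin2022}. Both allow
exceptional entries, while closure rank constrains every token in every context.

\section{Limitations}

The exponent of the single-head Walsh family remains open between $1/2$ and
$2/3$. Accordingly, we have shown sharpness of Theorem~\ref{thm:barrier} in
case~(a) only, and we have not optimized its logarithmic factor.

The square-root law refers to the spectrum of the attention residual. The rank
of the target logits alone gives no such bound, since small perturbations can
raise it without changing the limiting attention. The law also requires
separable inputs and a floor on the pretrained attention. In case~(a), its
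constant grows with the context length because $a\le1/n$.

Theorem~\ref{thm:fused} assumes linearly independent task subspaces, and its
construction uses widely separated weight scales. We make no claim that
training finds such weights or that they fit in a given floating-point format.
All of our results measure attention probabilities, and none bounds the final
task loss.

\section{Conclusion}

A flat spectrum of $k$ directions forces rank proportional to $k$ when scores
stay bounded. Under saturation it still forces rank of order $\sqrt k$, and
fused multi-task attention attains that order. The Walsh family on which the
effect was observed also has a polynomial saving. A spectral estimate of LoRA
rank can therefore be quadratically too large, but under the hypotheses of
Theorem~\ref{thm:barrier} its square root remains a valid lower bound.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
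\bibitem{alman2017} J.~Alman and R.~Williams. Probabilistic rank and matrix
rigidity. In \emph{STOC}, 2017.
\bibitem{alon1985} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization
of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem{basri2026} R.~Basri and D.~Jacobs. The softmax bottleneck does not
limit the probabilities of the most likely tokens. 2026.
\bibitem{bindua2026} R.~Bindua, H.~Hatami, H.~Karimi, and R.~Robere. Lower
bounds for approximate sign rank. arXiv:2605.01038, 2026.
\bibitem{bini1979} D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti.
$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication.
\emph{Information Processing Letters}, 8, 1979.
\bibitem{conangla2026} G.~Conangla Planes. How much rank does LoRA need?
Rank--error bounds for Transformer attention. arXiv:2608.26052, 2026.
\bibitem{dao2022} T.~Dao et al. Monarch: Expressive structured matrices for
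efficient and accurate training. In \emph{ICML}, 2022.
\bibitem{forster2002} J.~Forster. A linear lower bound on the unbounded error
probabilistic communication complexity. \emph{Journal of Computer and System
Sciences}, 65, 2002.
\bibitem{garrod2026} C.~Garrod, J.~P. Keating, and C.~Thrampoulidis. The
implicit bias of depth: From neural collapse to softmax codes.
arXiv:2605.23087, 2026.
\bibitem{hu2022lora} E.~J. Hu et al. LoRA: Low-rank adaptation of large
language models. In \emph{ICLR}, 2022.
\bibitem{jung2025} Y.~Jung et al. GraLoRA: Granular low-rank adaptation for
parameter-efficient fine-tuning. In \emph{NeurIPS}, 2025.
\bibitem{kamath2020} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is
good enough: Probabilistic variants of dimensional and margin complexity. In
\emph{COLT}, 2020.
\bibitem{malach2022} E.~Malach and S.~Shalev-Shwartz. When hardness of
approximation meets hardness of learning. \emph{Journal of Machine Learning
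Research}, 23, 2022.
\bibitem{malykhin2022} Y.~Malykhin. Matrix and tensor rigidity and
$L_p$-approximation. \emph{Journal of Complexity}, 72, 2022.
\bibitem{nguyenchi2026} L.~Nguyen-Chi, Q.~Nguyen, T.~Nguyen-Cung, and B.~T.
Nguyen. How finite-rank bottlenecks shape the low-rank adaptation landscape.
arXiv:2610.23343, 2026.
\bibitem{sinkhorn1964} R.~Sinkhorn. A relationship between arbitrary positive
matrices and doubly stochastic matrices. \emph{Annals of Mathematical
Statistics}, 35, 1964.
\bibitem{strassen1987} V.~Strassen. Relative bilinear complexity and matrix
multiplication. \emph{Journal f\"ur die reine und angewandte Mathematik},
375/376, 1987.
\bibitem{zeng2024} Y.~Zeng and K.~Lee. The expressive power of low-rank
adaptation. In \emph{ICLR}, 2024.
\end{thebibliography}

\clearpage
\appendix
\section*{Guide to the appendix}
Appendix~\ref{app:fused} proves the block construction and its optimality.
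Appendix~\ref{app:barrier} proves the general lower bound and its sharpness.
Appendix~\ref{app:walsh} applies both to the Walsh family.

\section{Fused multi-task proofs}
\label{app:fused}

\begin{lemma}[Sharing rank along antidiagonals]
\label{lem:sharing}
Let $\Delta$ be an $H\times J$ block matrix whose blocks have rank at most $s$.
For each $(i,j)$, let $\mathcal O_{ij}$ be an open set of matrices of the same
size as $\Delta_{ij}$. Suppose that for every such matrix $E$ there is a number
$\gamma$ with $E+\gamma\Delta_{ij}\in\mathcal O_{ij}$. Then some $M$ of rank at
most $(H+J-1)s$ has $M_{ij}\in\mathcal O_{ij}$ for all $i,j$.
\end{lemma}

\begin{proof}
Write $\Delta_{ij}=P_{ij}Q_{ij}^\trans$, where both factors have $s$ columns.
Start from $M=0$ and process $\ell=2,\ldots,H+J$ in order. Suppose that
$M_{ij}\in\mathcal O_{ij}$ whenever $i+j<\ell$. For $i+j=\ell$, choose
$\gamma_{ij}$ with $M_{ij}+\gamma_{ij}\Delta_{ij}\in\mathcal O_{ij}$. Put
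$A_i=\gamma_{i,\ell-i}P_{i,\ell-i}$ and $B_j=Q_{\ell-j,j}$, with value zero when
an index is out of range. For $t>0$ define
\begin{equation}
 N_{ij}=(t^iA_i)(t^{j-\ell}B_j)^\trans=t^{i+j-\ell}A_iB_j^\trans.
\end{equation}
The first expression shows that $\rank(N)\le s$. If $i+j=\ell$, then
$N_{ij}=\gamma_{ij}\Delta_{ij}$. If $i+j<\ell$, then $N_{ij}\to0$ as
$t\to\infty$. By openness, for large $t$ we have
$(M+N)_{ij}\in\mathcal O_{ij}$ whenever $i+j\le\ell$. Replace $M$ by $M+N$.
There are $H+J-1$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fused}(a)]
Fix a head $i$ and a task $j$, and let $x_*(u)$ be the selected token. The KL
error of a block $N$ is
\begin{equation}
 \mathcal L_{ij}(N)
 =\E\bigl[-\log\softmax(z_{0,i}+K_iNh)_{x_*}\ \big|\ \text{task }j\bigr].
\end{equation}
Our integrability assumptions make it finite and Lipschitz in $N$. Given a block
$E$, put $z=z_{0,i}+K_iEh$ and $v=K_i\Delta_{ij}h$. At $N=E+\gamma\Delta_{ij}$
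the integrand is
\begin{equation}
 \log\Bigl(1+\sum_{x\ne x_*}e^{z_x-z_{x_*}-\gamma(v_{x_*}-v_x)}\Bigr).
\end{equation}
It decreases to zero almost surely as $\gamma\to\infty$, so its mean tends to
zero. Lemma~\ref{lem:sharing} therefore applies to
$\mathcal O_{ij}=\{\mathcal L_{ij}<\epsilon\}$ for every $\epsilon>0$, and
$\cE_r=0$.

For a fixed $M$, the divergence $\KL(p_{T\Delta,i}\|p_{M,i})$ converges almost
surely to $\KL(p_{*,i}\|p_{M,i})$. It is bounded by the largest coordinate of
$-\log p_{M,i}$, which is integrable. Dominated convergence gives the statement
about finite targets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fused}(b)]
If $M$ realizes $p_{T\Delta}$, then $K_i(M_{ij}-T\Delta_{ij})h$ is almost surely
a multiple of $\one$ on task $j$. By full support this holds for all key
matrices and all $h\in V_j$, so $M=T\Delta$.

Now take a sequence of updates $M^{(t)}$ of rank at most $r$ whose attention
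converges in probability to the target. After passing to a subsequence, the
convergence is almost sure. We show that $r\ge(H+J-1)s$.

\emph{Step 1: each block converges in direction.}
Fix $(i,j)$. Finite logits never give a point mass, so
$\|M^{(t)}_{ij}\|\to\infty$. Let $N$ be a limit point of
$M^{(t)}_{ij}/\|M^{(t)}_{ij}\|$. Almost surely on task $j$, the token $x_*$
eventually maximizes $z_{0,i}+K_iM_{ij}^{(t)}h$, and hence it maximizes $K_iNh$.

Suppose that $\Delta_{ij}h\ne0$ for some $h\in V_j$ and that $Nh$ is not a
nonnegative multiple of $\Delta_{ij}h$. Choose $w$ with
$w^\trans\Delta_{ij}h>0>w^\trans Nh$, and let $K$ have first row $w^\trans$ and
all other rows zero. On a neighborhood of $(K,h)$, token $1$ is selected by the
target and does not maximize $KNh$. This contradicts full support. Thus $Nh$ is
a nonnegative multiple of $\Delta_{ij}h$ whenever $\Delta_{ij}h\ne0$.

Apply this to $h+\lambda h_0$, where $h_0\in\ker\Delta_{ij}$ and $\lambda$
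ranges over $\R$. A ray contains no line, so $Nh_0=0$. Hence $N=A\Delta_{ij}$
for a linear map $A$ on the range of $\Delta_{ij}$. Every nonzero vector in that
range is an eigenvector of $A$ with nonnegative eigenvalue, so $A$ is a
nonnegative scalar. With $\gamma_{ij}^{(t)}=\|M_{ij}^{(t)}\|/\|\Delta_{ij}\|$,
we conclude that
\begin{equation}
 M^{(t)}_{ij}/\gamma^{(t)}_{ij}\longrightarrow\Delta_{ij}.
 \label{eq:direction}
\end{equation}

\emph{Step 2: some rescaling keeps $H+J-1$ blocks visible.}
For each large $t$, consider the polyhedron
\begin{equation}
 \bigl\{(\alpha,\beta)\in\R^H\times\R^J:\ \alpha_1=0,\quad
 \alpha_i+\beta_j+\log\gamma_{ij}^{(t)}\le0\ \text{ for all }i,j\bigr\}.
\end{equation}
It is nonempty, contains no line, and lies in a space of dimension $H+J-1$. It
therefore has a vertex, at which at least $H+J-1$ inequalities are tight. Using
this vertex, multiply block row $i$ of $M^{(t)}$ by $e^{\alpha_i}$ and block
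column $j$ by $e^{\beta_j}$. The rank is unchanged.
By~\eqref{eq:direction}, a subsequence of the rescaled matrices converges to a
matrix $M^\infty$ with blocks $w_{ij}\Delta_{ij}$. Here $w_{ij}\in[0,1]$, and at
least $H+J-1$ of these numbers equal one. Rank cannot increase in a limit, so
$\rank(M^\infty)\le r$.

\emph{Step 3: the visible blocks are independent.}
Pad the factors $P_{ij}$ and $Q_{ij}$ with zeros and concatenate them. This
writes $\Delta=PQ^\trans$, where $P$ and $Q$ have $HJs$ columns. Both have full
column rank because $\rank(\Delta)=HJs$. Since
$M^\infty=P\diag(w_{ij}I_s)Q^\trans$, its rank is at least $(H+J-1)s$.
Part~(a) gives the matching upper bound.
\end{proof}

\section{Proof of the square-root law}
\label{app:barrier}

Put $\psi(t)=\min\{t^2,t\}$. We identify a kernel with its integral operator, as
in Section~\ref{sec:barrier}, and write $|R|$ for the measure of a set $R$.

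\begin{lemma}[Gain of a low-rank kernel]
\label{lem:gain}
Let $\mathcal X$ and $\mathcal Y$ be probability spaces, and let
$F:\mathcal X\times\mathcal Y\to\R^d$ be bounded. Let
$Z(x,y)=\sum_{j\le r}\alpha_j(x)\beta_j(y)$, with integrable
$\alpha_j:\mathcal X\to\R^d$ and $\beta_j:\mathcal Y\to\R$. Suppose that $b\ge1$,
$\eta>0$ and $\eta\ge\sum_{j\le r}\sigma_j(F)$. Then
$g=\min\{b,\ \langle F,Z\rangle-\psi(\|Z\|_2)\}$ satisfies
\begin{equation}
 \int g\le C_0\,b\min\bigl\{\eta,\ \eta^2\log^3(2+1/\eta)\bigr\}
\end{equation}
for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Since $g\le b$, we may assume that $\eta<1$. We may also assume that both spaces
are finite, with points of positive mass. Indeed, averaging $F$ and $Z$ over a
product of finite partitions preserves the form of $Z$ and does not increase any
$\sigma_j(F)$. Along suitable refining partitions, the averages of $Z$ converge
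in $L^1$, and those of $F$ converge boundedly almost everywhere. Since $\psi$ is
Lipschitz, the corresponding integrals of $g$ converge.

Let $L=\|Z\|_2\,\one_{\{\|Z\|_2>1\}}$. A \emph{weight} is a function
$w(x,y)=\mu(x)\nu(y)$ with $\mu$ and $\nu$ taking values in $[0,1]$. We call it
\emph{$(\theta_1,\theta_2)$-admissible} if
\begin{equation}
 \int wL\,dy\le\theta_1\ \text{ for all }x,
 \qquad
 \int wL\,dx\le\theta_2\ \text{ for all }y.
\end{equation}

\emph{Step 1: admissible weights have small gain.}
We claim that every such weight satisfies
\begin{equation}
 \int w\,(g+L)\le\eta\sqrt{\theta_1\theta_2}+\eta^2/4.
 \label{eq:admissible}
\end{equation}
Put $\zeta^2=\int w\|Z\|_2^2\,\one_{\{\|Z\|_2\le1\}}$, so that
$\int w\psi(\|Z\|_2)=\int wL+\zeta^2$. By the Schur test, the part of $wZ$ where
$\|Z\|_2>1$ has operator norm at most $\sqrt{\theta_1\theta_2}$. The remaining
part has Hilbert--Schmidt norm at most $\zeta$. Because $wZ$ has rank at most
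$r$, von Neumann's trace inequality gives
\begin{equation}
 \int w\langle F,Z\rangle\le\eta\|wZ\|_\op
 \le\eta\bigl(\sqrt{\theta_1\theta_2}+\zeta\bigr).
\end{equation}
Subtract $\int w\psi(\|Z\|_2)$ and use $\eta\zeta-\zeta^2\le\eta^2/4$ to
obtain~\eqref{eq:admissible}.

\emph{Step 2: capped scaling.}
Given $\theta_1,\theta_2>0$, maximize
\begin{equation}
 \theta_1\int\log\mu\,dx+\theta_2\int\log\nu\,dy-\int\mu\nu L
\end{equation}
over $\mu$ and $\nu$ with values in $(0,1]$. A maximizer exists, because the
objective tends to $-\infty$ when any coordinate tends to zero. Put $w=\mu\nu$,
$R=\{\mu<1\}$ and $Q=\{\nu<1\}$. The first-order conditions say that $w$ is
$(\theta_1,\theta_2)$-admissible, with equality for the rows in $R$ and the
columns in $Q$. Hence
\begin{equation}
 \theta_1|R|\le\int wL,\qquad\theta_2|Q|\le\int wL.
 \label{eq:exceptional}
\end{equation}
With $\theta_1=\theta_2=2b$, this already proves the linear bound:
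\begin{equation}
 \int g\le\int wg+b(|R|+|Q|)\le\int w(g+L)\le2b\eta+\eta^2/4\le3b\eta.
\end{equation}

\emph{Step 3: passing to the best rectangle.}
Let $\Gamma$ be the largest integral of $g$ over a product set, so that
$\int g\le\Gamma$. If $\Gamma\le\eta^2$, the proof is finished. Otherwise,
restrict $\mathcal X$ and $\mathcal Y$ to a maximizing product set, without
renormalizing the measures. Restriction does not increase singular values.
Steps~1 and~2 remain valid, since they use only that both total masses are at
most one.

By bilinearity, every weight now has $\int wg\le\Gamma$. The identity
$\mu\nu=1-(1-\mu)-\mu(1-\nu)$ then gives
\begin{equation}
 \int wg\ge-\Gamma\qquad\text{for every weight }w.
 \label{eq:not-too-negative}
\end{equation}

\emph{Step 4: varying the balance between rows and columns.}
Define
\begin{equation}
\begin{gathered}
 D=\lceil\log_2(1/\eta)\rceil,\qquad N=2D+2,\qquad\theta=8\sqrt{Nb\Gamma},\\
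 \xi=\eta\theta+\eta^2/4,\qquad\lambda=\eta+2\Gamma/\theta.
\end{gathered}
\end{equation}
For $-D\le j\le D$, apply Step~2 with $\theta_1=2^{-j}\theta$ and
$\theta_2=2^j\theta$ to obtain $w_j$, $R_j$ and $Q_j$.
Equations~\eqref{eq:admissible} and~\eqref{eq:not-too-negative} give
$\int w_jL\le\xi+\Gamma\le\theta\lambda$. By~\eqref{eq:exceptional},
\begin{equation}
 |R_j|\le2^j\lambda,\qquad|Q_j|\le2^{-j}\lambda.
\end{equation}

Let $\mathcal X_j$ consist of the rows $x$ for which $j$ is the largest index
with $x\notin R_j$. Then $|\mathcal X_j|\le2^{j+1}\lambda$. For $j<D$ this holds
because $\mathcal X_j\subseteq R_{j+1}$, and for $j=D$ because
$2^D\lambda\ge2^D\eta\ge1$. The rows in no $\mathcal X_j$ lie in $R_{-D}$, so
they have measure at most $2^{-D}\lambda\le\lambda^2$.

The weight $w_j$ equals one on $\mathcal X_j\times Q_j^c$. The indicator of this
rectangle is therefore admissible for the same parameters, and
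by~\eqref{eq:admissible} the integral of $g$ over it is at most $\xi$. The
rectangle $\mathcal X_j\times Q_j$ has measure at most $2\lambda^2$, and there we
use $g\le b$. We use the same bound on the leftover rows. Summing the pieces
gives
\begin{equation}
 \Gamma\le N(\xi+2b\lambda^2)
 \le N\eta\theta+\tfrac{17}{4}Nb\eta^2+16Nb\,\Gamma^2/\theta^2.
\end{equation}
The last term equals $\Gamma/4$. The first equals $8\sqrt{N^3b\eta^2\Gamma}$,
which is at most $\Gamma/4+64N^3b\eta^2$. Since $N\ge4$, we obtain
$\Gamma\le130N^3b\eta^2$. Finally, $N=O(\log(2+1/\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix an update $M$ of rank at most $r$.

\emph{Case (a).}
We use the following inequality from \cite[Theorem~3.1]{conangla2026}. If every
coordinate of $\softmax(z)$ is at least $a$ and $\one^\trans v=0$, then
\begin{equation}
 \KL\bigl(\softmax(z)\,\|\,\softmax(z+v)\bigr)\ge\kappa\,\psi(\|v\|_2),
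 \qquad\kappa=\frac{a}{2e^2}.
\end{equation}
Let $Z(x,y)$ be the vector $K_i(c)M_ih(y)$ with its mean subtracted. Factoring
$M$ puts $Z$ in the form required by Lemma~\ref{lem:gain}. The pointwise
improvement in KL is
\begin{equation}
\begin{aligned}
 \KL(p_*\|p_0)-\KL(p_*\|p_M)
 &=\langle p_*-p_0,Z\rangle-\KL(p_0\|p_M)\\
 &\le n^{-1/2}\langle F,Z\rangle-\kappa\,\psi(\|Z\|_2).
\end{aligned}
 \label{eq:pointwise-gain}
\end{equation}
It is also at most $\KL(p_*\|p_0)\le\log(1/a)$. Divide by $\kappa$ and apply the
lemma to $F/(\kappa\sqrt n)$, with $b=\kappa^{-1}\log(1/a)$ and
$\eta=S_r/\kappa$. Since $\eta\ge S_r$, this proves~\eqref{eq:barrier}.

\emph{Case (b).}
Now let $x$ be a uniformly random token. The scalar kernel
$\widetilde F=n(p_*-p_0)$ has the same singular values as $F$. Put
$Z=\log(p_M/p_0)$. This kernel differs from $(KMh(y))_x$ by an integrable
function of $y$, so it is a sum of $r+1$ products. Because
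$\sum_xp_0(e^Z-1)=0$, the expected improvement in KL is the integral of
\begin{equation}
 np_*Z-np_0(e^Z-1)=\widetilde FZ-np_0(e^Z-1-Z).
 \label{eq:token-gain}
\end{equation}
Maximizing the left side over $Z$ bounds it by
$np_*\log(p_*/p_0)-np_*+np_0\le\rho(1+2\log\rho)$.

For the right side, we use $e^z-1-z\ge\psi(|z|)/e$. On $[-1,1]$ this holds
because $(e^z-1-z)/z^2$ is increasing and equals $1/e$ at $z=-1$. It extends to
$|z|>1$ by convexity. Thus~\eqref{eq:token-gain} is at most
$\widetilde FZ-\psi(|Z|)/(e\rho)$. Multiply by $e\rho$ and apply the lemma at
rank $r+1$, with $b=e\rho^2(1+2\log\rho)$ and
$\eta=2e\rho S_r\ge e\rho S_{r+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Here $C$ denotes constants depending only on $a$ or $\rho$. Taylor's theorem
gives $\KL(p\|q)\ge\sum_x(p_x-q_x)^2/(2\max\{p_x,q_x\})$. In case~(b) all the
probabilities involved are at most $\rho/n$. In case~(a) they are at most
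$1\le1/(an)$. Hence $\keff\,\sigma_1^2=\E\|F\|_2^2\le C\cE_0$.

Suppose that $\cE_r\le\cE_0/2$. The linear branch of~\eqref{eq:barrier} gives
$S_r\ge\cE_0/C$, so $\log(2+1/S_r)\le C\log(2+1/\cE_0)$. The quadratic branch and
$S_r\le r\sigma_1$ then give $\cE_0\le Cr^2\sigma_1^2\log^3(2+1/\cE_0)$. Combine
the two estimates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $q=\sqrt k$, $H=J=q$ and $z_0=0$. Each head has the two keys $c$ and $-c$,
where $c$ is uniform on $\{\pm1\}^q$. Independently, draw a uniform task $j$ and
a uniform $v\in\{\pm1\}^q$, and place $v$ in $V_j=\R^q$ to form the query. Take
$\Delta_{ij}=e_je_i^\trans$. Head $i$ then selects the first token exactly when
$c_jv_i=1$. Hence $\cE_0=\log2$ and
\begin{equation}
 F\bigl((i,c),(j,v)\bigr)=\frac{(1,-1)^\trans}{\sqrt2}
 \sum_{i',j'}\bigl(\one_{\{i=i'\}}c_{j'}\bigr)\bigl(\one_{\{j=j'\}}v_{i'}\bigr).
\end{equation}
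The $q^2$ left factors are orthogonal with squared norm $1/q$, and so are the
right factors. There are therefore $k$ singular values equal to $1/q$, and
$S_r=r/\sqrt k$. Theorem~\ref{thm:barrier} gives the upper bound.

For the lower bound, put $t=\lceil r/2\rceil\le q$. Apply
Theorem~\ref{thm:fused}(a) to the first $t$ heads and the first $t$ tasks, and
set all other blocks to zero. This uses rank at most $2t-1\le r$, so
$\cE_0-\cE_r\ge(t^2/k)\log2$. Taking $t=q$ gives $\cE_{2q-1}=0$.

Finally, if $\|Z\|_2\le B$, then $\psi(\|Z\|_2)\ge\|Z\|_2^2/B$.
By~\eqref{eq:pointwise-gain} and von Neumann's inequality, the improvement is at
most
\[
 \sum_{j\le r}\Bigl(\sigma_j(F)\sigma_j(Z)-\frac\kappa B\sigma_j(Z)^2\Bigr)
 \le\frac{B}{4\kappa}\,\frac rk.\qedhere
\]
\end{proof}

\section{Walsh constructions and lower bounds}
\label{app:walsh}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
The entry of $W_1\otimes W_2$ in row $(x_1,x_2)$ and column $(y_1,y_2)$ is
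$W_1(x_1,y_1)W_2(x_2,y_2)$. Group the rows by $x_1$ and the columns by $y_2$.
Each of the resulting blocks is a function of $x_2$ times a function of $y_1$,
so it has rank one. Apply Lemma~\ref{lem:sharing}, taking $\mathcal O_{ij}$ to be
the matrices with the strict sign pattern of block $(i,j)$. We obtain a
$q^2\times q^2$ matrix $A$ of rank at most $2q-1$ with the signs of
$W_1\otimes W_2$.

Put $B=A\otimes W_3$. It has the required signs and rank at most $(2q-1)q'$.
Its absolute value is $|A|\otimes\one\one^\trans$, which has rank at most $q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walsh}]
\emph{Upper bound.}
For $t\ge0$, let $W^{(t)}$ be the $2^t\times2^t$ matrix $(\chi_y(x))$. These
matrices satisfy $W^{(t+t')}=W^{(t)}\otimes W^{(t')}$. Let $\ell$ be the integer
nearest to $t/3$, and note that $2\ell\le t$. Proposition~\ref{prop:pair} with
$q=2^\ell$ and $q'=2^{t-2\ell}$ gives a matrix $B_t$ with the signs of $W^{(t)}$
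and
\begin{equation}
 \rank(B_t)+\rank(|B_t|)\le q^2+2^{t+1}/q\le3.2\cdot2^{2t/3}.
 \label{eq:dyadic-rank}
\end{equation}
The last inequality holds because $q/2^{t/3}\in\{2^{-1/3},1,2^{1/3}\}$.

The binary expansion of $k+1$ partitions $\{0,\ldots,k\}$ into intervals of
distinct lengths $2^t$, each starting at a multiple $y_0$ of its length. On such
an interval, let $\bar x$ denote the lowest $t$ bits of $x$ and define
\begin{equation}
 Z(x,y_0+v)=\chi_{y_0}(x)B_t(\bar x,v)-|B_t(\bar x,v)|,
 \qquad0\le v<2^t.
\end{equation}
Since $\chi_{y_0+v}(x)=\chi_{y_0}(x)\chi_v(\bar x)$, the entry $Z(x,y)$ is zero
when $\chi_y(x)=1$ and negative otherwise. Summing~\eqref{eq:dyadic-rank} over
the intervals gives
\begin{equation}
 \rank(Z)\le\frac{3.2\,(k+1)^{2/3}}{1-2^{-2/3}}\le9(k+1)^{2/3}.
\end{equation}
When $k=n-1$ there is only one interval, and the bound is $3.2\,(k+1)^{2/3}$.

It remains to realize these scores through the keys. Every function of $\bar x$
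is a combination of $\chi_0,\ldots,\chi_{2^t-1}$. Multiplying it by $\chi_{y_0}$
gives a combination of the characters in the interval. Every column of $Z$
therefore lies in the span of $\chi_0,\ldots,\chi_k$. Delete column $0$ and put
$M=K^\trans Z$. Each column of $KM$ differs from the corresponding column of $Z$
by a constant. Thus $p_{TM}$ converges to the target as $T\to\infty$, and
$\rank(M)\le\rank(Z)$.

\emph{Lower bounds.}
If $M$ has rank $r$, the matrix with entries $\log(np_M(y)_x)$ has rank at most
$r+1$. When $p_M$ is close enough to the target, this matrix has the strict
sign pattern $W=(\chi_y(x))\in\{\pm1\}^{n\times k}$. Forster's
theorem~\cite{forster2002} states that any real matrix with sign pattern $W$ has
rank at least $\sqrt{nk}/\|W\|_\op$. The columns of $W$ are orthogonal, so
$\|W\|_\op=\sqrt n$ and $r+1\ge\sqrt k$.

The residual in context $y$ is $\chi_y/\sqrt n$. Its operator has $k$ singular
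values equal to $k^{-1/2}$, and $\cE_0=\log2$. Theorem~\ref{thm:barrier}(b) with
$\rho=2$ gives~\eqref{eq:walsh-robust}. Both arguments use only that the
characters are distinct and nontrivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Fix a power of two $q$ such that $n_0=q^3$ satisfies $n_0^\epsilon\ge2$.
Proposition~\ref{prop:pair} gives a matrix $A$ with the Walsh signs of order
$n_0$, such that $A$ and $|A|$ both have rank at most $2q^2$. Scale it so that
$1\le|A|\le\Lambda$ entrywise, where $\Lambda$ depends only on $\epsilon$.

Write $n=n_0^t2^{t'}$ with $1\le2^{t'}<n_0$, and put
$B=A^{\otimes t}\otimes W^{(t')}$. Absolute values commute with Kronecker
products. Hence $B$ and $|B|$ both have rank at most
$n_0(2q^2)^t\le n_0n^{2/3+\epsilon}$, and
$1\le|B|\le\Lambda^t\le n^{C_\epsilon}$ for a suitable $C_\epsilon\ge2n_0$.

Since $k=n-1$, the keys realize the scores $z=\tau(B-|B|)$ up to a shift in each
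context. Shift the target scores to $z_*=\tau(\chi_y-1)$. The two score vectors
vanish where $\chi_y=1$. On the other tokens, $z_*=-2\tau$ and
$-2\tau n^{C_\epsilon}\le z\le-2\tau$, and these tokens have total target mass at
most $e^{-2\tau}$. In particular $z\le z_*$, so
\[
 \KL\bigl(\softmax(z_*)\,\|\,\softmax(z)\bigr)
 =\langle\softmax(z_*),z_*-z\rangle+\log\frac{\sum_xe^{z_x}}{\sum_xe^{z_{*,x}}}
 \le2\tau n^{C_\epsilon}e^{-2\tau}.\qedhere
\]
\end{proof}

\end{document}
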